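# Optimization of conditional value-at-risk without a probability model

Claude

*Autonomous unpublished manuscript*

A method is presented for controlling the conditional value-at-risk (CVaR) of a portfolio that is chosen period by period against an arbitrary sequence of market outcomes. The losses are assumed to be bounded, and convex and Lipschitz in the positions. Up to a term that vanishes as the horizon grows, the realized β-CVaR is at most $c(\beta)$ times that of any fixed portfolio with nonnegative value-at-risk (VaR), even one selected in hindsight. The factor $c(\beta)$ is explicit and is the best possible for every β, already with two instruments. It is always below $e/(e-1)$, and it equals $1/(1-\beta^{1/(1-\beta)})$ when $1/(1-\beta)$ is an integer. For VaR itself, no finite factor exists. For nonnegative losses and mixtures of CVaRs at levels up to $1-\delta$, the best factor for the worst mixture is asymptotic to $\ln\ln(1/\delta)$.

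## 1. INTRODUCTION

This paper determines how closely minimum CVaR can be approached by an investor who has no probability model for the market. A portfolio is chosen in each of $q$ periods, before that period's returns are known. At level β, the *realized CVaR* is the average of the worst fraction $1-\beta$ of the $q$ losses, and the *realized VaR* is the loss at which that fraction begins. The benchmark is the fixed portfolio that turns out to have the least realized CVaR.

Rockafellar and Uryasev (2000, 2002) showed that CVaR can be minimized by minimizing an expectation jointly over the portfolio and an auxiliary threshold, whose optimal value can be taken to be the VaR. Their method presupposes a distribution, or a means of sampling from one. Sequential versions usually keep such an assumption, either independence (Cardoso and Xu 2019, Soma and Yoshida 2020) or stationarity (Uziel and El-Yaniv 2018).

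For criteria that are sums over periods, no such assumption is needed. The best fixed decision can be matched asymptotically on every sequence (Cover 1991, Zinkevich 2003). Risk criteria are not sums, and Even-Dar *et al.* (2006) showed that such matching is impossible for the Sharpe ratio and for a mean–variance criterion. CVaR does become a sum once the threshold is fixed. However, one threshold must serve for all periods, and the right one is known only at the end.

Chen *et al.* (2026) learn the threshold from adversarial data in order to hold realized CVaR to a prescribed target, which is a different aim from competing with the best portfolio. General methods for online minimization of symmetric norms (Kesselheim *et al.* 2023) give factors polylogarithmic in the number of coordinates, which here would be the number of periods. We know of no earlier factor for CVaR that is bounded in both the horizon and the level.

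The main contribution of this paper is to find the optimal factor. For bounded convex Lipschitz losses, and up to terms that vanish as $q\to\infty$, we obtain:

- a deterministic strategy whose realized CVaR is within a factor $c(\beta)<1.582$ of that of every fixed portfolio with nonnegative VaR;
- a matching lower bound at every level β, valid also for randomized strategies;
- the exact trade-off between the two terms of the Rockafellar–Uryasev formula, which yields a guarantee in terms of a VaR forecast, with no sign restriction;
- the impossibility of any finite factor for VaR;
- for nonnegative losses, the worst-case factor for mixtures of CVaRs, to first order.

Several ingredients come from elsewhere. The strategy uses exponential weights (Freund and Schapire 1997) and projected subgradient steps (Zinkevich 2003), the latter analyzed by the margin argument familiar from the perceptron. Raising a threshold resembles buying in the ski-rental problem. There the constants $1/(1-(1-1/m)^m)$ and $e/(e-1)$ are classical (Karlin *et al.* 1994, Lotker *et al.* 2012), and forecasts have been studied by Purohit *et al.* (2018). Our lower bound for CVaR adapts the random stopping used in that problem. The constant $(1-1/m)^m$ also occurs in maximal inequalities for bounded martingales (Dubins and Pitman 1980, Hill and Kertz 1983). Lemma 1 below is a pathwise inequality of that kind (compare Acciaio *et al.* 2013), for the sum of several largest terms. The lower bound for mixtures uses the elimination argument of online covering (Buchbinder and Naor 2009).

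## 2. DESCRIPTION OF THE APPROACH

Let $X\subset\mathbb R^n$ be a compact convex set of decisions, with diameter $D>0$. Let $f(x,y)$ be the loss from decision $x$ in scenario $y$. We assume that $f(\cdot,y)$ is convex and has, at every point of $X$, a subgradient of norm at most $G>0$.

In period $t=1,\dots,q$ the investor chooses $x_t\in X$. The loss $\ell_t=f(x_t,y_t)$ and one such subgradient $g_t$ at $x_t$ are then observed. The horizon $q$ is known. Nothing is assumed about how $y_1,\dots,y_q$ arise.

Fix $\beta\in(0,1)$ and put $k=(1-\beta)q$. The realized CVaR of $\ell=(\ell_1,\dots,\ell_q)$ is

$$\Phi_\beta(\ell)=\min_{\alpha\in\mathbb R}\Big\{\alpha+\frac1k\sum_t[\ell_t-\alpha]^+\Big\}=\frac1k\max\Big\{\sum_t\lambda_t\ell_t:\ 0\le\lambda_t\le1,\ \sum_t\lambda_t=k\Big\}.\tag{1}$$

The minimum is attained at the realized VaR, which is the $(\lfloor k\rfloor+1)$th largest loss. For a fixed decision $x$, denote the realized CVaR and VaR by $\phi_\beta(x)$ and $\alpha_\beta(x)$, and let

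$$T_\beta(x,\alpha)=\frac1k\sum_t[f(x,y_t)-\alpha]^+,\qquad F_\beta(x,\alpha)=\alpha+T_\beta(x,\alpha).\tag{2}$$

Thus $F_\beta$ is the Rockafellar–Uryasev function of the scenarios that actually occur, and $\phi_\beta(x)=F_\beta(x,\alpha_\beta(x))$.

The constants in our results come from one function. For $\kappa\in(0,1)$, let

$$\psi_\kappa(0)=0,\qquad\psi_\kappa(m)=m(1-\kappa^{1/m})\quad(m=1,2,\dots),\tag{3}$$

and interpolate linearly between integers. The expression $m(1-\kappa^{1/m})$ is concave and increasing in real $m>0$, with limits $0$ and $\ln(1/\kappa)$. Hence $\psi_\kappa$ is concave, increasing and less than $\ln(1/\kappa)$. Put

$$B_\beta(\kappa)=\psi_\kappa\big(1/(1-\beta)\big).$$

This decreases continuously and strictly from $1/(1-\beta)$ to $0$ as κ goes from $0$ to $1$. We can therefore define $\kappa_\beta$ and $c(\beta)$ by

$$B_\beta(\kappa_\beta)=1,\qquad c(\beta)=\frac1{1-\kappa_\beta}.\tag{4}$$

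Always $\kappa_\beta<1/e$, so $c(\beta)<e/(e-1)$. When $1/(1-\beta)$ is an integer, $\kappa_\beta=\beta^{1/(1-\beta)}$.

The strategy has two parameters, $\kappa\in(0,1)$ and a largest threshold $A>0$. Assume $k>1$ and set

$$N=\lceil\sqrt k\,\rceil,\quad\Delta=\frac AN,\quad\eta=\frac D{G\sqrt k},\quad\gamma=\frac{DG}{2\sqrt k},\quad W=2A+DG,\quad\theta=\sqrt{\frac{\ln(N+1)}k}.\tag{5}$$

Each candidate threshold $a\in\{0,\Delta,\dots,N\Delta\}$ has a trial decision $z^a\in X$, initially arbitrary, and a probability $\pi(a)$, initially uniform. For each $i=1,\dots,N$ there is also a list of $\lceil k\rceil$ numbers, all initially equal to κ. Every period consists of four steps.

1. *Decide.* From a copy of π remove mass κ, starting with the highest thresholds, and rescale the remainder to a probability μ. Choose $x_t=\sum_a\mu(a)z^a$.

2. *Charge for thresholds.* For each $i$, let $w(i)=\pi\{a\ge i\Delta\}$ and let $v$ be a smallest entry of list $i$. If $w(i)>v$, overwrite that entry with $w(i)$ and put $b(i)=1-v/w(i)$. Otherwise put $b(i)=0$. Threshold $a$ is charged $e(a)=\Delta\sum_{i:\,i\Delta\le a}b(i)$.

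3. *Charge for excess losses.* After observing $\ell_t$ and $g_t$, put $h(a)=[\ell_t+g_t^{\mathsf T}(z^a-x_t)-a-\gamma]^+$. If $h(a)>0$, replace $z^a$ by the projection of $z^a-\eta g_t$ onto $X$.

4. *Reweight.* Multiply $\pi(a)$ by $\exp(-\theta(e(a)+h(a))/W)$ and normalize.

A period requires one evaluation of the loss and its subgradient, and $O(\sqrt k)$ projections and list updates.

Step 2 is the essential one. Formula (2) suggests charging threshold $a$ the same amount $(1-\beta)a$ in every period. That would let low thresholds in calm periods offset high thresholds in turbulent ones, whereas realized CVaR sees only the worst periods. Here a charge is made only when the weight on high thresholds is among the $\lceil k\rceil$ largest it has been.

**THEOREM 1** *Let $B=B_\beta(\kappa)$. Under the assumptions above, for every sequence of scenarios, every $x\in X$ and every $\alpha\in[0,A]$, the strategy satisfies*

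$$\Phi_\beta(\ell)\le\frac{1+\theta}{1-\kappa}\Big\{B\alpha+T_\beta(x,\alpha)+(2+B)\theta W\Big\}.\tag{6}$$

*If no mass is removed in Step 1, it satisfies instead*

$$\Phi_\beta(\ell)\le\kappa A+(1+\theta)\Big\{B\alpha+T_\beta(x,\alpha)+(2+B)\theta W\Big\}.\tag{7}$$

*In particular, if $|f|\le A$ and $\kappa=\kappa_\beta$, then (6) gives*

$$\Phi_\beta(\ell)\le c(\beta)\,\phi_\beta(x)+O(\theta W)\quad\text{whenever }\alpha_\beta(x)\ge0,\tag{8}$$

*with an absolute implied constant.*

The proof is given in the Appendix. The error θ is of order $\sqrt{(\ln k)/k}$, where $k$ counts the periods in the tail. The number of instruments enters only through $D$ and $G$.

To show that these bounds cannot be improved, we use the *$n$-instrument model*

$$X=\Big\{x\ge0:\sum_jx_j=1\Big\},\qquad f(x,y)=-x^{\mathsf T}y,\qquad y\in[-1,0]^n.\tag{9}$$

Strategies may now depend on $q$ in any way and may be randomized. A strategy *guarantees* a bound if its expected realized risk exceeds that bound by at most $o(1)$ as $q\to\infty$, uniformly over sequences of scenarios. It has *ratio* $c$ if it guarantees $c$ times the least realized risk of a fixed decision.

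**THEOREM 2** *Consider realized β-CVaR in the two-instrument model, for any $\beta\in(0,1)$.*

*(a) For every $\kappa\in(0,1)$, the bound*

$$\min_{x\in X,\ 0\le\alpha\le1}\ \frac{B'\alpha+T_\beta(x,\alpha)}{1-\kappa}$$

*can be guaranteed if and only if $B'\ge B_\beta(\kappa)$.*

*(b) The least ratio of any strategy is $c(\beta)$.*

*(c) If $1/(1-\beta)$ is an integer and $\kappa'<\kappa_\beta$, then for all sufficiently small $A>0$ no strategy guarantees $\kappa'A+\min_{x\in X,\,0\le\alpha\le A}F_\beta(x,\alpha)$.*

This too is proved in the Appendix. Parts (a) and (b) show that (6) and (8) are sharp. Part (c) concerns (7). If losses are bounded and the VaR of the benchmark is known to lie in a given interval of length $A$, then a translation of the losses and (7) limit the excess CVaR to $\kappa_\beta A+o(1)$. At the levels covered by (c), no smaller coefficient is possible.

## 3. AN APPLICATION TO PORTFOLIO OPTIMIZATION

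For a portfolio with bounded returns $y$, take $f(x,y)=-x^{\mathsf T}y$ and let $X$ be a polytope of budget and position constraints. The least $\phi_\beta(x)$ is then the value of the Rockafellar–Uryasev linear program, solved with advance knowledge of all $q$ scenarios. When the solution has nonnegative VaR, Theorem 1 says that this foresight is asymptotically worth at most the factor $c(\beta)$ in Table 1.

TABLE 1. The optimal constants.

| β | $\kappa_\beta$ | $c(\beta)$ |
|---|---|---|
| 0.50 | 0.2500 | 1.3333 |
| 0.90 | 0.3487 | 1.5353 |
| 0.95 | 0.3585 | 1.5588 |
| 0.99 | 0.3660 | 1.5774 |
| $\beta\to1$ | 0.3679 | 1.5820 |

Hedged portfolios can have negative VaR, as in the Nikkei example of Rockafellar and Uryasev (2000). Suppose that $|f|\le M$, and let $\alpha_0\in[-M,M]$ be any forecast of the benchmark's VaR. Apply (6) to $f-\alpha_0$, with $A=2M$ and $\alpha=[\alpha_\beta(x)-\alpha_0]^+$. Since $T_\beta(x,\cdot)$ is nonincreasing, we get for every $x\in X$

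$$\Phi_\beta(\ell)\le\alpha_0+\frac{B_\beta(\kappa)\,[\alpha_\beta(x)-\alpha_0]^++\phi_\beta(x)-\alpha_\beta(x)}{1-\kappa}+o(1).\tag{10}$$

If the forecast is right, the excess over $\phi_\beta(x)$ is at most the fraction $\kappa/(1-\kappa)$ of the gap between CVaR and VaR, plus $o(1)$. This fraction can be made as small as desired, while the coefficient of an underestimate grows no faster than $\ln(1/\kappa)$. A forecast of one number thus takes the place of a model for the joint distribution of returns.

Direct minimization of VaR behaves quite differently.

**PROPOSITION 1** *For realized β-VaR in the two-instrument model, no strategy has a finite ratio, whatever $\beta\in(0,1)$ may be.*

*Proof.* Suppose a strategy has ratio $c\ge1$. Fix $0<\varepsilon<1/(2c)$, and put $k_0=\lfloor k\rfloor$ and $L=\min\{k_0,q-k_0\}$. In each of the first $L$ periods, instrument 1 loses ε, and instrument 2 loses 1 or 0 according to a fair coin. Let $E$ be the event that the strategy loses at least $1/2$ in one of these periods. We compare two continuations. Losses not mentioned are zero.

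In the first, both instruments lose 1 for $k_0$ further periods. Instrument 1 then has VaR ε, while on $E$ the strategy has VaR at least $1/2$. Hence $\mathbb P(E)\le2c\varepsilon+o(1)$.

In the second, both lose 1 for $k_0-\lceil3L/4\rceil$ further periods. Instrument 2 then has VaR zero with probability tending to one, so the strategy's expected VaR must tend to zero.

Now, each initial period with weight at least $1/2$ on instrument 2 causes $E$ with conditional probability at least $1/2$. The probability that $E$ fails and there are at least $L/8$ such periods is therefore at most $2^{-L/8}$. In the other initial periods the loss is at least $\varepsilon/2$. So in the second continuation, with probability at least $1-2c\varepsilon-o(1)$, the strategy has more than $7L/8+k_0-\lceil3L/4\rceil$ losses of at least $\varepsilon/2$. For large $q$ this count exceeds $k_0$, and the VaR is then at least $\varepsilon/2$. This is a contradiction. □

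Nor can the ratio $c(\beta)$ be obtained from a procedure that is exact for independent samples.

**PROPOSITION 2** *In the two-instrument model, suppose a strategy satisfies*

$$\limsup_{q\to\infty}\ \mathbb E\big[\Phi_\beta(\ell)-\min_x\phi_\beta(x)\big]\le0$$

*whenever the scenarios are independent and identically distributed. Then it has no ratio smaller than $1/(1-\beta)$.*

The proof is in the Appendix. At $\beta=0.95$ such a procedure has ratio at least 20, against 1.56 in Table 1. The ratio $1/(1-\beta)$ is already achieved by ignoring risk and matching the least mean loss, since the CVaR of a nonnegative loss lies between its mean and $1/(1-\beta)$ times its mean. Conversely, a strategy with ratio $c(\beta)<1/(1-\beta)$ must give up exactness on some independent samples.

## 4. AN APPLICATION TO SPECTRAL RISK MEASURES

Spectral risk measures (Acerbi 2002) are mixtures $R(\ell)=\int\Phi_\beta(\ell)\,dp(\beta)$, where $p$ is a probability measure and $\Phi_0$ is the mean. A mixture of $K$ levels needs $K$ thresholds, and its worst-case ratio grows logarithmically in that number. For $K\ge2$, let $c_K$ be the root greater than 1 of

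$$c_K=1+\ln(Kc_K).\tag{11}$$

Then $c_K>2$, and $c_K=\ln K+\ln\ln K+O(1)$.

**THEOREM 3** *(a) Under the assumptions of Section 2, and for losses with values in $[0,A]$, every mixture of $K\ge2$ levels in $[0,1)$ admits a deterministic strategy with ratio $c_K$.*

*(b) For every $c<1+\frac12+\dots+\frac1K$, there is a mixture of $K$ levels for which no strategy has ratio $c$ in the $K$-instrument model.*

*(c) Let $c^*(\delta)$ be the supremum, over all $n$ and all $p$ supported on $[0,1-\delta]$, of the infimum of the attainable ratios in the $n$-instrument model. Then*

$$c^*(\delta)\sim\ln\ln(1/\delta)\quad\text{as }\delta\to0.$$

The strategy in (a) keeps one trial decision for each vector of $K$ candidate thresholds, so its work is polynomial in $q$ for fixed $K$. It is described, and the theorem proved, in the Appendix.

## 5. CONCLUDING REMARKS

Joint minimization over a portfolio and a threshold remains effective when the scenarios have no probability law, provided that thresholds are charged according to the record of their past use. For bounded convex Lipschitz losses and benchmarks with nonnegative VaR, the worst-case cost of not knowing the future is exactly the factor $c(\beta)$. The absence of any such factor for VaR is a further reason, apart from convexity, to prefer CVaR as an objective.

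The optimality statements concern long horizons at a fixed level, and we have not shown that the error term in Theorem 1 is optimal. Transaction costs are not modeled, and the strategy has not been tested on market data. The best ratio for general law-invariant coherent risk measures is not determined here.

## APPENDIX

The upper bounds rest on the following property of the lists in Step 2.

**Lemma 1** *Let $0<k\le q$ and $w_1,\dots,w_q\in[0,1]$. Start with a list of $\lceil k\rceil$ entries equal to κ, and process $w_1,\dots,w_q$ as in Step 2, obtaining $b_1,\dots,b_q$. Then, whenever $0\le\lambda_t\le1$ and $\sum_t\lambda_t=k$,*

$$\sum_t\lambda_t[w_t-\kappa]^+\le\sum_tw_tb_t,\qquad\sum_tb_t\le\lceil k\rceil\,\psi_\kappa(q/k).\tag{12}$$

*Proof.* The list always holds the $\lceil k\rceil$ largest among its initial entries and the numbers processed so far. In period $t$ its sum increases by $w_tb_t$. Hence $\sum_tw_tb_t$ is the sum of the $\lceil k\rceil$ largest of the numbers $[w_t-\kappa]^+$. This gives the first inequality.

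Consider a position in the list that is overwritten $m\ge1$ times. The corresponding factors $1-b_t$ are ratios of its successive values, so their product is at least κ. By the inequality of arithmetic and geometric means, these $b_t$ sum to at most $\psi_\kappa(m)$. The counts $m$ of all positions sum to at most $q$. Since $\psi_\kappa$ is concave and increasing,

$$\sum_tb_t\le\lceil k\rceil\psi_\kappa(q/\lceil k\rceil)\le\lceil k\rceil\psi_\kappa(q/k).\qquad\square$$

We analyze the strategy directly for a mixture $R=\sum_{j=1}^Kp_j\Phi_{\beta_j}$, where $p_j\ge0$ and $\sum_jp_j=1$. Put

$$k_j=(1-\beta_j)q,\qquad\frac1k=\sum_j\frac{p_j}{k_j},\qquad\omega_j=\frac{p_jk}{k_j},$$

so that $\sum_j\omega_j=1$. Assume $k>1$ and keep the parameters (5), except that now $\theta^2=K\ln(N+1)/k$. Let the mass to be removed be $\zeta\in\{0,\kappa\}$, with $K\zeta<1$, and put $c=1/(1-K\zeta)$.

The candidates are the vectors $a\in\{0,\Delta,\dots,N\Delta\}^K$. In period $t$ they have trial decisions $z_t^a$ and probabilities $\pi_t(a)$, with $\pi_1$ uniform. Let $w_t(j,i)=\pi_t\{a_j\ge i\Delta\}$.

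In Step 1, let $\nu^j\le\pi_t$ be a measure of mass ζ taken from the candidates with the highest $a_j$. The measure $[\pi_t-\sum_j\nu^j]^+$ has mass at least $1-K\zeta$ and is dominated by each $\pi_t-\nu^j$. Its normalization $\mu_t$ therefore satisfies

$$\mu_t\le c\,\pi_t,\qquad\mu_t\{a_j\ge i\Delta\}\le c\,[w_t(j,i)-\zeta]^+.\tag{13}$$

The decision is $x_t=\sum_a\mu_t(a)z_t^a$.

In Step 2, each pair $(j,i)$ has a list of length $\lceil k_j\rceil$, which turns $w_t(j,i)$ into $b_t(j,i)$. The charge is

$$e_t(a)=\Delta\sum_j\omega_j\sum_{i:\,i\Delta\le a_j}b_t(j,i).$$

In Step 3, let $f_t(z)=\ell_t+g_t^{\mathsf T}(z-x_t)$, so that $f_t\le f(\cdot,y_t)$ on $X$. Put

$$h_t(a)=\sum_j\omega_j[f_t(z_t^a)-a_j-\gamma]^+,\qquad\xi_t^a=\sum_j\omega_j\mathbf 1\{f_t(z_t^a)>a_j+\gamma\},$$

and let $z_{t+1}^a$ be the projection of $z_t^a-\eta\xi_t^ag_t$ onto $X$. Step 4 is unchanged. For $K=1$ this is the strategy of Section 2.

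**Lemma 2** *Let $B\ge\max_j\psi_\kappa(q/k_j)$. For every $x\in X$ and $\alpha_1,\dots,\alpha_K\in[0,A]$,*

$$R(\ell)\le c(\kappa-\zeta)A+c(1+\theta)\Big\{\sum_jp_j\big(B\alpha_j+T_{\beta_j}(x,\alpha_j)\big)+(2+B)\theta W\Big\}.\tag{14}$$

*Proof.* Write $L_t=e_t+h_t$. We bound the risk by the average charges, the average charges by those of one candidate, and those by the benchmark.

Since $f_t$ is affine, for each $j$ we have

$$\ell_t=\sum_a\mu_t(a)f_t(z_t^a)\le\gamma+\sum_a\mu_t(a)a_j+\sum_a\mu_t(a)[f_t(z_t^a)-a_j-\gamma]^+.$$

By (13),

$$\sum_a\mu_t(a)a_j=\Delta\sum_{i=1}^N\mu_t\{a_j\ge i\Delta\}\le c(\kappa-\zeta)A+c\Delta\sum_{i=1}^N[w_t(j,i)-\kappa]^+.$$

Multiply the bound on $\ell_t$ by the maximizing $\lambda_t$ in (1) for level $\beta_j$, and sum over $t$. The first inequality in (12), together with $\lambda_t\le1$ and $\mu_t\le c\pi_t$, gives

$$k_j\Phi_{\beta_j}(\ell)\le k_j\big(\gamma+c(\kappa-\zeta)A\big)+c\sum_t\Big\{\Delta\sum_iw_t(j,i)b_t(j,i)+\sum_a\pi_t(a)[f_t(z_t^a)-a_j-\gamma]^+\Big\}.$$

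Now multiply by $\omega_j/k$ and sum over $j$. Because $\sum_a\pi_t(a)e_t(a)=\Delta\sum_{j,i}\omega_jw_t(j,i)b_t(j,i)$, the result is

$$R(\ell)\le\gamma+c(\kappa-\zeta)A+\frac ck\sum_t\sum_a\pi_t(a)L_t(a).\tag{15}$$

Next, $0\le e_t\le A$, and the values of $h_t$ are nonnegative and differ by at most $A+DG$. Hence $m_t=(L_t-\min L_t)/W$ takes values in $[0,1]$. Replacing $L_t/W$ by $m_t$ does not alter Step 4. Compare the total weight with the weight of one candidate $a$, using $\exp(-\theta m)\le1-(1-\exp(-\theta))m$ on $[0,1]$. This gives

$$(N+1)^{-K}\exp\Big(-\theta\sum_tm_t(a)\Big)\le\exp\Big(-(1-\exp(-\theta))\sum_t\sum_{a'}\pi_t(a')m_t(a')\Big).$$

We have $1-\exp(-\theta)\ge\theta/(1+\theta)$, $K\ln(N+1)=\theta^2k$ and $\min L_t\ge0$. It follows that, for every $a$,

$$\sum_t\sum_{a'}\pi_t(a')L_t(a')\le(1+\theta)\Big(\sum_tL_t(a)+\theta kW\Big).\tag{16}$$

Let $a_j$ be $\alpha_j$ rounded up to a multiple of Δ. The second inequality in (12), with $\omega_j\lceil k_j\rceil\le p_jk+\omega_j$, gives

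$$\frac1k\sum_te_t(a)\le B\Big(\sum_jp_j\alpha_j+\Delta+\frac Ak\Big).\tag{17}$$

Projection does not increase distances, and $0\le\xi_t^a\le1$. Therefore

$$|z_{t+1}^a-x|^2\le|z_t^a-x|^2-2\eta\xi_t^a\big(f_t(z_t^a)-f_t(x)\big)+\eta^2G^2\xi_t^a.$$

Summing over $t$, with $\eta G^2/2=\gamma$ and $D^2/(2\eta)=k\gamma$, yields

$$\sum_t\xi_t^a\big(f_t(z_t^a)-\gamma-f_t(x)\big)\le k\gamma.$$

Moreover,

$$h_t(a)\le\xi_t^a\big(f_t(z_t^a)-\gamma-f_t(x)\big)+\sum_j\omega_j[f_t(x)-a_j]^+.$$

Since $f_t(x)\le f(x,y_t)$ and $a_j\ge\alpha_j$, we conclude that

$$\frac1k\sum_th_t(a)\le\gamma+\sum_jp_jT_{\beta_j}(x,\alpha_j).\tag{18}$$

Finally, $N\ge2$ implies $\theta\ge1/\sqrt k$, so $2\gamma\le\theta W$ and $\Delta+A/k\le\theta W$. Combining (15)–(18) proves (14). □

*Proof of Theorem 1.* Take $K=1$ in Lemma 2. The choices $\zeta=\kappa$ and $\zeta=0$ give (6) and (7). For (8), take $\alpha=\alpha_\beta(x)$, and note that $B=1$, $\phi_\beta(x)\le A$, and θ is bounded by an absolute constant. □

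Theorem 2 and Proposition 2 use the following random market. Fix $0<\varepsilon<1-\beta$, rates $r_t\in[0,1]$, and a random time $\tau\in\{1,\dots,q\}$. Let $I_t$ be Bernoulli variables with means $\varepsilon r_t$, independent of each other and of τ. In periods $t\le\tau$, an insured instrument loses the premium ε and an uninsured instrument loses $I_t$. Afterwards there are no losses.

Let $u_t$ be the weight that a given strategy would put on the insured instrument if the market never stopped. It is independent of $(\tau,I_t)$, and it is the actual weight when $t\le\tau$. Put $k_0=\lfloor k\rfloor$.

**Lemma 3** *For any random set $J\subset\{1,\dots,\tau\}$ with at most $k_0$ elements,*

$$k\,\mathbb E\Phi_\beta(\ell)\ge\varepsilon\,\mathbb E\sum_{t\in J}u_t+\varepsilon\sum_tr_t\,\mathbb P(\tau\ge t)\,\mathbb E(1-u_t)-\varepsilon^2q-o(q).\tag{19}$$

*Proof.* Let $Z=\sum_{t\le q}I_t$, and suppose that $Z\le k_0$. Add to $J$ all periods $t\le\tau$ with $I_t=1$. Then delete at most $Z$ periods with $I_t=0$, so that at most $k_0$ periods remain. Each deleted loss is at most ε. As all losses are nonnegative, (1) gives

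$$k\Phi_\beta(\ell)\ge\varepsilon\sum_{t\in J}u_t+\sum_{t\le\tau}(1-u_t)I_t-\varepsilon Z.$$

The right side never exceeds $2q$. Also $\mathbb EZ\le\varepsilon q$, and $\mathbb P(Z>k_0)\to0$ by Chebyshev's inequality. Taking expectations gives (19). □

*Proof of Theorem 2.* The attainability claims follow from Theorem 1 with $A=1$. For the lower bounds, note that a guarantee for all sequences also holds in expectation in the random market.

Fix κ, and divide $\{1,\dots,q\}$ into residue classes modulo $k_0$. If $t$ is the $i$th element of a class of size $m$, put $S_t=\kappa^{i/m}$. Put $S_t=0$ for $t>q$.

The class sizes are $m_0=\lfloor q/k_0\rfloor$ and possibly $m_0+1$, with the larger classes coming first. For $1\le i\le m_0$,

$$\frac i{m_0+1}\le\frac i{m_0}\le\frac{i+1}{m_0+1}.$$

Hence $S_t$ is nonincreasing, and $S_q=\kappa$. Define the market by

$$\mathbb P(\tau\ge t)=\frac{S_t}{S_1},\qquad r_t=1-\frac{S_{t+k_0}}{S_t}.$$

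Let $U=\sum_{t\le k_0}S_t$. By telescoping, $\sum_tr_tS_t=U$.

In Lemma 3, take $J=\{t\ge1:\tau-k_0<t\le\tau\}$. This set is independent of the $u_t$, and

$$\mathbb P(t\in J)=\frac{S_t-S_{t+k_0}}{S_1}=r_t\,\mathbb P(\tau\ge t).$$

The terms in $u_t$ therefore cancel in (19). Every strategy satisfies

$$k\,\mathbb E\Phi_\beta(\ell)\ge\frac{\varepsilon U}{S_1}-\varepsilon^2q-o(q).\tag{20}$$

As benchmark $(x,\alpha)$, take the insured instrument with $\alpha=\varepsilon$ if $\tau=q$, and the uninsured instrument with $\alpha=0$ otherwise. Then

$$\mathbb E\alpha=\frac{\varepsilon\kappa}{S_1},\qquad k\,\mathbb ET_\beta(x,\alpha)=\frac\varepsilon{S_1}\sum_tr_t(S_t-\kappa).\tag{21}$$

Over a class of size $m$, the rates sum to

$$(m-1)(1-\kappa^{1/m})+1=\psi_\kappa(m)+\kappa^{1/m}.$$

The mean class size is $q/k_0$, and $\psi_\kappa$ is linear on $[m_0,m_0+1]$. Consequently

$$\sum_tr_t=k_0\psi_\kappa(q/k_0)+U=kB_\beta(\kappa)+U+o(q),$$

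and so

$$k\,\mathbb ET_\beta(x,\alpha)=\frac\varepsilon{S_1}\big\{(1-\kappa)U-\kappa kB_\beta(\kappa)\big\}+o(q).\tag{22}$$

Suppose the bound in (a) is guaranteed with $B'<B_\beta(\kappa)$. On inserting (20)–(22), the terms in $U$ cancel, leaving

$$\frac{\varepsilon\kappa k}{(1-\kappa)S_1}\big(B_\beta(\kappa)-B'\big)\le\varepsilon^2q+o(q).$$

Since $(1-\kappa)S_1\le1$, this implies $\kappa(1-\beta)(B_\beta(\kappa)-B')\le\varepsilon$, which is false for small ε. This proves (a).

A strategy with ratio $c<c(\beta)$ would guarantee the bound in (a) with $\kappa=\kappa_\beta$ and $B'=c/c(\beta)<1$. This proves (b).

For (c), take $\kappa=\kappa_\beta$ and $\varepsilon=A$, and let $q$ run through the multiples of $1/(1-\beta)$. All classes then have the same size, so $U=kS_1$. By (20),

$$\mathbb E\Phi_\beta(\ell)\ge A-\frac{A^2}{1-\beta}-o(1).$$

By (21) and (22), $\mathbb EF_\beta(x,\alpha)=(1-\kappa_\beta)A+o(1)$. The guarantee in (c) would therefore force $\kappa'\ge\kappa_\beta-A/(1-\beta)$, which fails for small $A$. □

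*Proof of Proposition 2.* Use the random market with a constant rate $r\in(1-\beta,1)$, and let $\bar u=q^{-1}\sum_t\mathbb Eu_t$.

First take $\tau=q$. The scenarios are independent and identically distributed, and the insured instrument has CVaR ε. Apply (19) with $J$ the $k_0$ periods of largest $u_t$. The hypothesis gives

$$\bar u+\frac{r(1-\bar u)}{1-\beta}-\frac\varepsilon{1-\beta}\le1+o(1),$$

and hence $1-\bar u\le\varepsilon/(r-1+\beta)+o(1)$.

Now take $\tau=k_0$. Then $k\Phi_\beta(\ell)\ge\varepsilon\sum_{t\le k_0}u_t$, so

$$\mathbb E\Phi_\beta(\ell)\ge\varepsilon\Big(1-\frac{1-\bar u}{1-\beta}\Big)-o(1).$$

The uninsured instrument has expected CVaR at most $\varepsilon r$. Letting $q\to\infty$ and then $\varepsilon\to0$ shows that any ratio is at least $1/r$. Finally let $r\downarrow1-\beta$. □

*Proof of Theorem 3.* For (a), apply Lemma 2 with $\zeta=\kappa=1/(Kc_K)$ and $B=\ln(1/\kappa)=c_K-1>1$. Then $c=c_K/(c_K-1)$, so $cB=c_K$. Choose each $\alpha_j\in[0,A]$ to minimize $F_{\beta_j}(x,\cdot)$. The right side of (14) is at most $c_K\sum_jp_j\phi_{\beta_j}(x)+o(1)$.

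For (b), fix $0<s\le K^{-2}$. For $j=1,\dots,K$, put $\delta_j=1-\beta_j=s^{2j}$ and $d_j=s^{K-j}$, and let $p_j$ be proportional to $s^j$. Then $p_jd_j$ is a constant σ.

Divide the horizon, a multiple of $K$, into $K$ equal phases. Draw a uniformly random ordering $j_1,\dots,j_K$ of the instruments, and call $j_i$ *retired* after phase $i$. Independently, give each period the label $j$ with probability $K\delta_j$, and otherwise no label. This is possible because $K\sum_j\delta_j\le1$. In a period labeled $j$, instrument $j$ and all retired instruments lose $d_j$. All other losses are zero.

Instrument $j=j_K$ loses only in periods with its own label. Using the thresholds $d_j$ and $0$ in (1), its expected risk, given $j$, is at most

$$\sum_{i=1}^Kp_id_j\min\{1,K\delta_j/\delta_i\}\le\sigma\Big(1+\frac{(K+1)s}{1-s}\Big).\tag{23}$$

Now consider any strategy in phase $i$, and condition on $j_1,\dots,j_{i-1}$. For an unretired $j$, let $v_t(j)$ be the total weight on $j$ and the retired instruments. These $K-i+1$ numbers sum to at least 1. Let $Q_j$ be the set of periods of the phase labeled $j$. By (1),

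$$k_j\Phi_{\beta_j}(\ell)\ge d_j\sum_{t\in Q_j}v_t(j)-d_j\big[\,|Q_j|-k_j\big]^+.\tag{24}$$

The count $|Q_j|$ is binomial with mean $k_j$, and the label of period $t$ is independent of $v_t(j)$. After multiplication by $p_j/k_j$, the right side of (24) thus has expectation

$$\sigma\,\frac Kq\sum_{t\text{ in phase }i}\mathbb Ev_t(j)-o(1).$$

The index $j_i$ is uniform among the unretired instruments and is conditionally independent of the right sides of (24). Therefore

$$\mathbb E\big[p_{j_i}\Phi_{\beta_{j_i}}(\ell)\big]\ge\frac\sigma{K-i+1}-o(1).$$

Summing over $i$ and comparing with (23), we find that every ratio is at least

$$\Big(1+\frac12+\dots+\frac1K\Big)\Big(1+\frac{(K+1)s}{1-s}\Big)^{-1}.\tag{25}$$

Taking $s$ small proves (b).

For the lower bound in (c), take $s=K^{-2}$, with $K$ the largest integer such that $K^{-4K}\ge\delta$. All the levels are then at most $1-\delta$, and (25) is at least $(1-1/K)\ln K\sim\ln\ln(1/\delta)$.

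For the upper bound, fix $\varepsilon>0$ and round each $1-\beta\in[\delta,1]$ down to a number of the form $\delta(1+\varepsilon)^i$, with $i$ a nonnegative integer. This produces a mixture $R'$ of

$$K=1+\Big\lfloor\frac{\ln(1/\delta)}{\ln(1+\varepsilon)}\Big\rfloor$$

levels, some possibly with zero weight. For nonnegative losses, (1) shows that $\Phi_\beta$ is nondecreasing in β and that $(1-\beta)\Phi_\beta$ is nonincreasing. Hence $R\le R'\le(1+\varepsilon)R$. Part (a), applied to $R'$, gives $c^*(\delta)\le(1+\varepsilon)c_K$. Since $c_K\sim\ln\ln(1/\delta)$ and ε is arbitrary, (c) follows. □
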